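# A Short Convergence Proof for a Hybrid Scheme for Triple Hierarchical Variational Inequalities with a Compatible Equilibrium Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorems of Ceng, Liao, Pang, and Wen for a hybrid steepest-descent scheme with slowly varying parameters and with equilibrium, inclusion, minimization, and fixed point constraints. Their proof tacitly assumes that the fixed points of the equilibrium step are the solutions of the equilibrium problem. This compatibility condition is automatic for the usual resolvent. For general resolvents we show that it must be added to the printed statements, which are false without it. Under this condition we recover all their conclusions: the rate of asymptotic regularity, strong convergence, and, under their additional residual assumption, identification of the limit as the solution of a triple hierarchical variational inequality. The proof treats the whole iteration as one family of contractions and estimates no residual of an individual constraint.

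## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, with metric projection $P_C$. For a set $D\subset H$ and a mapping $F:D\to H$, write
$$\mathrm{VI}(D,F)=\{x\in D:\langle Fx,p-x\rangle\ge0\ \ \forall p\in D\}.$$

Besides fixed point constraints, the scheme of [1] involves three problems. Given $\Theta:C\times C\to\mathbf R$, $\varphi:C\to\mathbf R$, and $A:H\to H$, the generalized mixed equilibrium problem [2] asks for $x\in C$ with
$$\Theta(x,z)+\varphi(z)-\varphi(x)+\langle Ax,z-x\rangle\ge0,\quad\forall z\in C.\tag{1}$$
Its solutions form the set $\mathrm{GMEP}(\Theta,\varphi,A)$. For $r>0$ and a differentiable strongly convex function $K$ on $H$, the resolvent $S_r^{(\Theta,\varphi)}$ sends $x$ to the solution $u\in C$ of
$$\Theta(u,z)+\varphi(z)-\varphi(u)+\frac1r\langle K'(u)-K'(x),z-u\rangle\ge0,\quad\forall z\in C.\tag{2}$$
The second problem is the inclusion $0\in Bx+Rx$, with solution set $I(B,R)$. The third is the minimization of a convex function $f$ over $C$, with solution set $\Gamma$.

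In 2001, Yamada [3] introduced the hybrid steepest-descent method $x_{n+1}=(I-\mu\alpha_nF)Tx_n$ for $\mathrm{VI}(\mathrm{Fix}(T),F)$. Zeng et al. [4] applied a variant to triple hierarchical variational inequalities (THVI). In 2014, Ceng et al. [1] considered a THVI of the following form.

**Problem 1.** Suppose that

(i) $S_1,\dots,S_N:H\to H$ are nonexpansive, and $f:C\to\mathbf R$ is convex with $L$-Lipschitz gradient;

(ii) $\Theta(x,z)+\Theta(z,x)\le0$ on $C\times C$, and $A$ is $\zeta$-inverse strongly monotone;

(iii) $R_k:C\to2^H$ is maximal monotone and $B_k:C\to H$ is $\eta_k$-inverse strongly monotone, for $1\le k\le M$;

(iv) $\widetilde A_1:H\to H$ is $\alpha$-inverse strongly monotone, while $\widetilde A_2:H\to H$ is $\kappa$-Lipschitz and $\beta$-strongly monotone;

(v) the set $\Omega=\bigcap_i\mathrm{Fix}(S_i)\cap\mathrm{GMEP}(\Theta,\varphi,A)\cap\bigcap_kI(B_k,R_k)\cap\Gamma$ is nonempty.

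Find a point of $\mathrm{VI}(\mathrm{VI}(\Omega,\widetilde A_1),\widetilde A_2)$.

Theorems 24 and 25 of [1] describe the behavior of scheme (7) below for this problem. Their proofs estimate the increments of every intermediate sequence and then pass to the weak limit in each constraint separately. In displays (60) and (126) they also take for granted the two inclusions that make up the identity
$$\mathrm{Fix}\bigl(S_r^{(\Theta,\varphi)}(I-rA)\bigr)=\mathrm{GMEP}(\Theta,\varphi,A).\tag{3}$$
Comparing (1) with (2) shows that (3) holds whenever $K'(x-rAx)=K'(x)-rAx$ on $C$. This covers $K=\frac12\|\cdot\|^2$ with any $A$, and $A=0$ with any $K$. In general, however, (3) can fail, and the printed theorems fail with it (Example 9). We therefore assume (3). This loses no equilibrium data for which the two theorems of [1] are valid, because their conclusions imply (3) (Proposition 8).

Among related treatments, Aoyama and Kimura [5] reduce hybrid steepest descent for a sequence of nonexpansive mappings to convergence theorems for Halpern's iteration. Sulaver [6] analyzes a similar composite scheme without conditions on parameter variation, using descent estimates for the individual constraints and a subsequence argument. Neither includes the middle operator $\widetilde A_1$ or the associated rate in Theorem 6(i).

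In this paper we use just two properties of the composite mapping in (7). It is Lipschitz in all its parameters, and, when the $\widetilde A_1$ and $\widetilde A_2$ terms are switched off, its fixed point set is $\Omega$. The first property gives the rate of asymptotic regularity, and the second locates the weak cluster points. Strong convergence then follows from a single inequality.

The ingredients have known origins. Dividing the increments by a small parameter is standard for hierarchical problems [7, 8] and is also done in [1]. Our identification of fixed points is the usual argument for attracting mappings [9] and $W$-mappings [10]. The inequality giving strong convergence adapts Browder's argument for implicit approximants [11]. What is new is the shorter proof obtained by combining them, together with the correction concerning (3).

## 2. Preliminaries

Weak convergence is denoted by $\rightharpoonup$, and $\omega_w(x_n)$ is the set of weak limits of subsequences of $\{x_n\}$. A mapping $B$ is *$\eta$-inverse strongly monotone* ($\eta$-ism) if $\langle Bx-Bx',x-x'\rangle\ge\eta\|Bx-Bx'\|^2$. It is *firmly nonexpansive* if it is $1$-ism, and *$\beta$-strongly monotone* if $\langle Bx-Bx',x-x'\rangle\ge\beta\|x-x'\|^2$.

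The $W$-mapping [12] of $S_1,\dots,S_N$ with weights $m_1,\dots,m_N\in(0,1)$ is $W=U_N$, where
$$U_0=I,\qquad U_i=m_iS_iU_{i-1}+(1-m_i)I.\tag{4}$$
(The factor $U_{1,n}$ is missing from the second line of [1, (31)], but the computations there use (4).)

We use the following textbook facts [13]. Projections and resolvents $J_{R,t}=(I+tR)^{-1}$ of maximal monotone operators are firmly nonexpansive on $H$. A nonexpansive self-mapping of $H$ has a closed convex fixed point set. For $D$ nonempty, closed, and convex and $t>0$, we have $\mathrm{Fix}(P_D(I-tF))=\mathrm{VI}(D,F)$. Finally, $\mathrm{VI}(C,\nabla f)=\Gamma$.

We also use the Baillon–Haddad theorem in this form [14, Theorem 3.1], [15, Theorem 2.5]: *if a convex function on an open convex subset of a Hilbert space has an $L$-Lipschitz gradient, then that gradient is $1/L$-ism.*

The next four lemmas are known in essence; compare [16], [17], [1, Remark 7], and [18], respectively. We include their proofs.

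**Lemma 2.** *Let $J$ be firmly nonexpansive on $H$, let $B$ be $\eta$-ism, and let $Q=J(I-tB)$ with $0\le t\le2\eta$. Then $z=x-x'$ and $q=Qx-Qx'$ satisfy*
$$\|q\|^2+\Bigl(1-\frac t{2\eta}\Bigr)\|z-q\|^2\le\|z\|^2.\tag{5}$$
*Hence $Q$ is nonexpansive. If $t<2\eta$, $Qp=p$, and $Qx\ne x$, then $\|Qx-p\|<\|x-p\|$.*

*Proof.* Put $g=Bx-Bx'$. From $\|q\|^2\le\langle q,z-tg\rangle$ and $\langle z,g\rangle\ge\eta\|g\|^2$ we get
$$\langle q,q-z\rangle\le t\langle z-q,g\rangle-t\eta\|g\|^2\le\frac t{4\eta}\|z-q\|^2.$$
The left side equals $\frac12(\|q\|^2+\|z-q\|^2-\|z\|^2)$. □

**Lemma 3.** *Let $f$ be as in Problem 1. For $0\le s<1/2$ and $\lambda=(2-4s)/L$, define $T^{(s)}:C\to H$ by*
$$P_C(I-\lambda\nabla f)=sI+(1-s)T^{(s)}.$$
*Then $T^{(s)}$ is nonexpansive and $\mathrm{Fix}(T^{(s)})=\Gamma$.*

*Proof.* With $Q=P_C(I-\lambda\nabla f)$ we have $\mathrm{Fix}(T^{(s)})=\mathrm{Fix}(Q)=\Gamma$. Given $x,x'\in C$, let $D$ be the convex hull of $x,x',Qx,Qx'$ and let $E=\operatorname{span}(D-D)$. The Baillon–Haddad theorem on the relative interior of $D$, together with continuity, shows that $P_E\nabla f$ is $1/L$-ism on $D$.

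Since $z=x-x'$ and $q=Qx-Qx'$ lie in $E$, the proof of Lemma 2 applies with $g=P_E(\nabla f(x)-\nabla f(x'))$. It gives $\|q\|^2+2s\|z-q\|^2\le\|z\|^2$. As $s\le2s(1-s)$,
$$\|q-sz\|^2=(1-s)\|q\|^2+s\|z-q\|^2-s(1-s)\|z\|^2\le(1-s)^2\|z\|^2.\qquad\square$$

Call a mapping *boundedly Lipschitz* if it is Lipschitz on each bounded subset of its domain. Such mappings send bounded sets to bounded sets. The class is therefore closed under sums, compositions, and multiplication by boundedly Lipschitz scalar functions.

**Lemma 4.** *Let $R$ be a monotone set-valued operator, and let $F:H\to H$ be $\sigma$-strongly monotone and $\nu$-Lipschitz. For $t\in[c,d]\subset(0,\infty)$, let $J_t:H\to H$ be nonexpansive and satisfy*
$$Fx-FJ_tx\in tR(J_tx),\quad\forall x\in H.$$
*Then $(x,t)\mapsto J_tx$ is boundedly Lipschitz.*

*Proof.* Put $u=J_tx$ and $u'=J_{t'}x$. Monotonicity of $R$ gives
$$0\le\Bigl\langle\frac{t'}t(Fx-Fu)-(Fx-Fu'),u-u'\Bigr\rangle\le\frac{\nu|t-t'|}{t}\|x-u\|\|u-u'\|-\sigma\|u-u'\|^2.$$
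Thus
$$\|J_tx-J_{t'}x\|\le\frac{\nu}{\sigma c}|t-t'|\,\|x-J_tx\|.\tag{6}$$
Taking $t=c$ shows that $J_{t'}x$ is bounded, uniformly in $t'$, for $x$ in a bounded set. Now (6) is the required estimate in $t$, and nonexpansivity is the estimate in $x$. □

Lemma 4 applies to $J_{R,t}$ with $F=I$. It also applies to the resolvent $S_t^{(\Theta,\varphi)}$ of Theorem 6 below, with $F=K'$ and
$$Ru=\{w:\Theta(u,z)+\varphi(z)-\varphi(u)\ge\langle w,z-u\rangle\ \ \forall z\in C\},\quad u\in C.$$
Here the required inclusion is (2). This $R$ is monotone: for $w\in Ru$ and $w'\in Ru'$, adding the defining inequalities gives $\langle w-w',u-u'\rangle\ge-\Theta(u,u')-\Theta(u',u)\ge0$.

**Lemma 5.** *Suppose that, for all large $n$, $t_n\in[0,1]$ and $a_{n+1}\le(1-t_n)a_n+t_nb_n$. If $\sum t_n=\infty$, then $\limsup a_n\le\limsup b_n$.*

*Proof.* If $b>\limsup b_n$, then $(a_{n+1}-b)^+\le e^{-t_n}(a_n-b)^+$ for large $n$. Hence $(a_n-b)^+\to0$. □

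## 3. Main Results

The next two theorems together contain every conclusion of [1, Theorems 24 and 25]. Part (iii) of Theorem 24 appears in Theorem 7(ii), since it is easier to prove once strong convergence is known.

**Theorem 6.** *In the setting of Problem 1, let $K$ be strongly convex with Lipschitz derivative, and let $0<\mu<2\beta/\kappa^2$. Take parameters*
$$\alpha_n\in(0,1],\quad\rho_n\in(0,2\alpha],\quad\beta_n\in[a,b]\subset(0,1),\quad s_n\in[0,\bar s]\subset[0,\tfrac12),$$
$$r_n\in[c,d]\subset(0,2\zeta),\quad\lambda_{k,n}\in[a_k,b_k]\subset(0,2\eta_k),\quad\mu_{i,n}\in[e,e']\subset(0,1).$$
*Suppose that*

(C1) *for each $r\in[c,d]$, $S_r^{(\Theta,\varphi)}$ is a firmly nonexpansive mapping from $H$ to $C$ and (3) holds;*

(C2) *$\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\rho_n=o(\alpha_n)$;*

(C3) *$|\xi_n-\xi_{n-1}|=o(\alpha_n\rho_n)$ when $\xi_n$ is any of $\alpha_n,\rho_n,\beta_n,s_n,r_n,\lambda_{k,n},\mu_{i,n}$.*

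*Put $T_n=T^{(s_n)}$, and let $W_n$ be the $W$-mapping with weights $\mu_{i,n}$. Starting from any $x_1\in H$, define*
$$\begin{aligned}
u_n&=S_{r_n}^{(\Theta,\varphi)}(I-r_nA)x_n,\\
v_n&=J_{R_M,\lambda_{M,n}}(I-\lambda_{M,n}B_M)\cdots J_{R_1,\lambda_{1,n}}(I-\lambda_{1,n}B_1)u_n,\\
y_n&=\beta_nT_nv_n+(1-\beta_n)W_n(v_n-\rho_n\widetilde A_1v_n),\\
x_{n+1}&=y_n-\mu\alpha_n\widetilde A_2y_n.
\end{aligned}\tag{7}$$
*Then $\{x_n\}$ is bounded, and*

(i) $\|x_{n+1}-x_n\|/\rho_n\to0$;

(ii) $\omega_w(x_n)\subset\Omega$.

*Proof.* The vectors $\theta_n=(r_n,\lambda_{1,n},\dots,\lambda_{M,n},\mu_{1,n},\dots,\mu_{N,n},s_n,\beta_n)$ lie in the compact box
$$\mathcal P=[c,d]\times\prod_{k=1}^M[a_k,b_k]\times[e,e']^N\times[0,\bar s]\times[a,b].$$
For $\theta=(t_0,\dots,t_M,m_1,\dots,m_N,s,\gamma)\in\mathcal P$, let $W$ be given by (4), and put
$$Q_0=S_{t_0}^{(\Theta,\varphi)}(I-t_0A),\qquad Q_k=J_{R_k,t_k}(I-t_kB_k),\qquad V=Q_M\cdots Q_1Q_0.$$
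Each $Q_k$ takes values in $C$. For $\rho\in[0,2\alpha]$ and $t\in[0,1]$, define
$$G_{\theta,\rho}=\gamma T^{(s)}V+(1-\gamma)W(I-\rho\widetilde A_1)V,\qquad\Phi(x,\theta,\rho,t)=(I-\mu t\widetilde A_2)G_{\theta,\rho}x.$$
Scheme (7) now reads $x_{n+1}=\Phi_nx_n$, where $\Phi_n=\Phi(\cdot,\theta_n,\rho_n,\alpha_n)$.

By Lemma 4 and the closure properties stated before it, $\Phi$ is boundedly Lipschitz in all its variables jointly. By Lemmas 2 and 3, each $G_{\theta,\rho}$ is nonexpansive. Moreover,
$$\|(I-\mu\widetilde A_2)x-(I-\mu\widetilde A_2)x'\|^2\le(1-2\mu\beta+\mu^2\kappa^2)\|x-x'\|^2,$$
so $I-\mu\widetilde A_2$ is $(1-\tau)$-Lipschitz for some $\tau\in(0,1]$. Writing $I-\mu\alpha_n\widetilde A_2=(1-\alpha_n)I+\alpha_n(I-\mu\widetilde A_2)$, we obtain, as in [3],
$$\|\Phi_nx-\Phi_nx'\|\le(1-\tau\alpha_n)\|x-x'\|.\tag{8}$$
Four steps complete the proof.

*Step 1. $\mathrm{Fix}(G_{\theta,0})=\Omega$ for every $\theta\in\mathcal P$.*

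The fixed point sets of $Q_0$, of $Q_k$ for $k\ge1$, and of $T^{(s)}$ are $\mathrm{GMEP}(\Theta,\varphi,A)$, $I(B_k,R_k)$, and $\Gamma$, respectively. So each point of $\Omega$ is fixed by these mappings, by $W$, and by $G_{\theta,0}$.

Conversely, let $G_{\theta,0}x=x$. Choose $p\in\Omega$ and put $\delta=\|x-p\|$. Then
$$\delta\le\gamma\|T^{(s)}Vx-p\|+(1-\gamma)\|WVx-p\|\le\|Vx-p\|.\tag{9}$$
Suppose that $k$ is the first index with $Q_kx\ne x$. Lemma 2 gives $\|Vx-p\|\le\|Q_kx-p\|<\delta$, contrary to (9). Hence every $Q_k$ fixes $x$, and $Vx=x$.

Suppose next that $i$ is the first index with $S_ix\ne x$. Then $U_ix=m_iS_ix+(1-m_i)x$ lies strictly between two distinct points of the closed ball with center $p$ and radius $\delta$. Thus $\|U_ix-p\|<\delta$. Since
$$\|U_jx-p\|\le m_j\|U_{j-1}x-p\|+(1-m_j)\delta,$$
induction gives $\|Wx-p\|<\delta$, again contrary to (9). So every $S_i$ fixes $x$, and $Wx=x$. The equation $G_{\theta,0}x=x$ now reduces to $T^{(s)}x=x$. Therefore $x\in\Omega$.

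*Step 2. The sequence $\{x_n\}$ is bounded.*

For $p\in\Omega$ we have $\|G_{\theta_n,\rho_n}p-p\|\le\rho_n\|\widetilde A_1p\|=o(\alpha_n)$. Consequently,
$$h_n(p):=\frac{\Phi_np-p}{\alpha_n}\longrightarrow-\mu\widetilde A_2p.\tag{10}$$
By (8), $\|x_{n+1}-p\|\le(1-\tau\alpha_n)\|x_n-p\|+\alpha_n\|h_n(p)\|$, and Lemma 5 gives boundedness.

*Step 3. Assertion (i) holds.*

Since $\Phi$ is boundedly Lipschitz, (C3) gives $\|\Phi_nx_{n-1}-\Phi_{n-1}x_{n-1}\|=o(\alpha_n\rho_n)$. Together with (8), this yields
$$\|x_{n+1}-x_n\|\le(1-\tau\alpha_n)\|x_n-x_{n-1}\|+o(\alpha_n\rho_n).\tag{11}$$
Put $\Delta_n=\|x_{n+1}-x_n\|/\rho_n$. By (C3), $\rho_{n-1}/\rho_n=1+o(\alpha_n)$. Dividing (11) by $\rho_n$, we get for large $n$
$$\Delta_n\le(1-\tfrac12\tau\alpha_n)\Delta_{n-1}+o(\alpha_n).$$
Lemma 5 shows that $\Delta_n\to0$.

*Step 4. Assertion (ii) holds.*

Let $x_{n_j}\rightharpoonup w$. Passing to a subsequence, assume that $\theta_{n_j}\to\theta\in\mathcal P$, and put $G=G_{\theta,0}=\Phi(\cdot,\theta,0,0)$. Since $\Phi$ is boundedly Lipschitz and $\alpha_n,\rho_n\to0$, we have $x_{n_j+1}-Gx_{n_j}\to0$. By Step 3, $x_{n_j}-Gx_{n_j}\to0$, and so
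$$\|x_{n_j}-Gw\|\le\|x_{n_j}-w\|+o(1).$$
Squaring and expanding gives $\|w-Gw\|^2+2\langle x_{n_j}-w,w-Gw\rangle\le o(1)$. Hence $Gw=w$, and $w\in\Omega$ by Step 1. □

**Theorem 7.** *Under the hypotheses of Theorem 6:*

(i) *$\mathrm{VI}(\Omega,\widetilde A_2)$ consists of a single point $u^*$, and $x_n\to u^*$ strongly.*

(ii) *If also $\|x_n-y_n\|=o(\rho_n)$, then $\omega_w(x_n)=\{u^*\}\subset\mathrm{VI}(\Omega,\widetilde A_1)$, and $u^*$ is the unique solution of Problem 1.*

*Proof.* (i) By Step 1, $\Omega$ is closed and convex. The contraction $P_\Omega(I-\mu\widetilde A_2)$ has a unique fixed point $u^*$, so $\mathrm{VI}(\Omega,\widetilde A_2)=\{u^*\}$.

By (8), $I-\Phi_n$ is $\tau\alpha_n$-strongly monotone. Applying this at $x_n$ and $u^*$, we find
$$\tau\|x_n-u^*\|^2\le\Bigl\langle\frac{x_n-x_{n+1}}{\alpha_n}+h_n(u^*),\,x_n-u^*\Bigr\rangle=\mu\langle\widetilde A_2u^*,u^*-x_n\rangle+o(1).\tag{12}$$
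The equality uses (10), Theorem 6(i), and $\rho_n=o(\alpha_n)$. The sequence $\{x_n\}$ is bounded, and each $w\in\omega_w(x_n)\subset\Omega$ satisfies $\langle\widetilde A_2u^*,u^*-w\rangle\le0$. Thus the right side of (12) has nonpositive upper limit, and $x_n\to u^*$.

(ii) For every $p\in\Omega$ we have $\|v_n-p\|\le\|x_n-p\|$. In particular, $v_n\to u^*$. By convexity and nonexpansivity,
$$\|y_n-p\|^2\le\beta_n\|v_n-p\|^2+(1-\beta_n)\|v_n-p-\rho_n\widetilde A_1v_n\|^2.$$
Expanding and dividing by $\rho_n$ gives
$$2(1-\beta_n)\langle\widetilde A_1v_n,v_n-p\rangle\le\frac{\|x_n-p\|^2-\|y_n-p\|^2}{\rho_n}+\rho_n\|\widetilde A_1v_n\|^2\longrightarrow0.$$
Since $1-\beta_n\ge1-b>0$, it follows that $\langle\widetilde A_1u^*,u^*-p\rangle\le0$. Hence $u^*\in\mathrm{VI}(\Omega,\widetilde A_1)$.

The inequality $\langle\widetilde A_2u^*,p-u^*\rangle\ge0$ holds on $\Omega$, hence on its subset $\mathrm{VI}(\Omega,\widetilde A_1)$. So $u^*$ solves Problem 1. If $x^*$ is any solution, adding the inequalities for $u^*$ and $x^*$ gives $\beta\|u^*-x^*\|^2\le0$. □

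It remains to justify the presence of (3) among the hypotheses.

**Proposition 8.** *Fix $C,\Theta,\varphi,A,K$, and $[c,d]$ as in Theorem 6, with $\mathrm{GMEP}(\Theta,\varphi,A)\ne\emptyset$, but do not assume (3). If the conclusion of Theorem 7(i) holds for every choice of the remaining data allowed in [1], then (3) holds for all $r\in[c,d]$.*

*Proof.* Fix $r\in[c,d]$ and $q\in H$, and put $Q=S_r^{(\Theta,\varphi)}(I-rA)$. Take $M=N=1$, let $R_1$ be the normal cone operator of $C$, and set
$$S_1=I,\quad f=0,\quad B_1=\widetilde A_1=0,\quad\widetilde A_2=I-q,\quad\mu=L=\alpha=\beta=\kappa=\eta_1=1.$$
The parameters
$$\alpha_n=n^{-1/4},\quad\rho_n=n^{-1/2},\quad s_n=\frac1{4n},\quad r_n=r,\quad\beta_n=\lambda_{1,n}=\mu_{1,n}=\frac12$$
satisfy (C2), (C3), and all the control conditions of [1]. With these data $\Omega=\mathrm{GMEP}(\Theta,\varphi,A)$, and (7) becomes
$$x_{n+1}=\alpha_nq+(1-\alpha_n)Qx_n.\tag{13}$$
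If $Qq=q$, the choice $x_1=q$ gives a constant sequence, so $q\in\Omega$. If $q\in\Omega$, then $u^*=q$, and passing to the limit in (13) gives $Qq=q$. □

**Example 9.** Let $H=C=\mathbf R$, $\Theta=0$, $\varphi(x)=x$, $A=I$, and $K(x)=x^2$. Then $\mathrm{GMEP}(\Theta,\varphi,A)=\{-1\}$, and $S_r^{(\Theta,\varphi)}x=x-r/2$ is firmly nonexpansive. The coercivity condition [1, (54)] holds with $z_x=x-r/2$ and $D_x=\{z_x\}$.

Take the remaining data from the preceding proof, with $r=\zeta=1$ and $q=0$. All the printed hypotheses of [1, Theorem 24] are then met. However, $Q\equiv-1/2$, so (13) gives $x_n\to-1/2\notin\Omega$.

**Remark 10.** Apart from (3), our hypotheses follow from those of [1]. Conditions (C2) and (C3) restate the control conditions there, omitting $|\rho_n^{-1}-\rho_{n-1}^{-1}|=o(\alpha_n)$. The requirement $s_n\to0$ is relaxed to $\sup s_n<1/2$, and $\mathrm{VI}(\Omega,\widetilde A_1)\ne\emptyset$ is relaxed to $\Omega\ne\emptyset$. Once the resolvent is a firmly nonexpansive mapping on $H$, as [1] also assumes, no continuity, convexity, or coercivity of $\Theta$ and $\varphi$ is used.

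The proofs compare as follows. Inequality (11) replaces the increment computations [1, (67)–(81)]. Steps 1 and 4 replace the residual estimates and separate weak limit arguments [1, (86)–(133)]. Inequality (12), which reuses the rate already obtained, replaces the two convergence recursions in [1, (141)–(154)]. Neither Minty's lemma nor a theorem on sums of maximal monotone operators is needed.
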